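# ON THE NEARLY OPTIMAL CHARACTER OF THE (s, S) POLICY FOR SEVERAL COMMODITIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A repair, an assembly or a customer's order fails if any one of its parts is missing. The natural penalty in such a case is a fixed sum charged whenever some commodity is short. The natural counterpart of the $(s,S)$ policy is the $(\sigma,S)$ policy: when the vector of stocks falls into a set $\sigma$ of low values, each commodity below its prescribed level $S_i$ is brought up to that level.

Dvoretzky, Kiefer and Wolfowitz [4] proved that, with this penalty, one commodity and one period, an $(s,S)$ policy is optimal for all costs exactly when the distribution function of demand is concave. We show that for several commodities it is necessary, in addition, that no two of them ever be demanded together. The main question is therefore how much can be lost by ordering up to prescribed levels.

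We obtain bounds which do not depend on the number of commodities, the number of periods, or the distributions of demand. Throughout, the horizon is finite, delivery is immediate, and the demand vectors of different periods are independent. Carrying costs and penalties are nonnegative, monotone and submodular, and may change with time. The penalty above qualifies for every distribution of demand, and no convexity is assumed.

* If one ordering cost covers all commodities, some $(\sigma,S)$ policy loses at most **twice** the minimum, plus an arbitrarily small amount, from every period and every stock. The factor 2 is best possible.
* If there is no ordering cost and the initial stock is prescribed, the exact factor is $e/(e-1)$.
* If the commodities fall into disjoint groups, each with its own ordering cost which does not increase with time, prescribed levels and an explicit rule for the times of ordering achieve the factor 5 from a given initial stock.
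* In the last case, for bounded integral stocks, such a policy can be computed by sampling. The work is polynomial in the numbers of commodities, periods and levels per commodity, and in the ratio of the largest cost to an allowed additive error. For one group the computed policy achieves the factor 3.

For one commodity, sufficient conditions for exact optimality were given by Scarf [15] and Veinott [18] (see also [6]), and for a fixed penalty in [1] and [2]. Johnson [9] and Kalin [10] proved optimality theorems for $(\sigma,S)$ policies under additional hypotheses, the level $S$ being prescribed for stocks not exceeding it. The balancing policies of [12] and [14] achieve, for one commodity, the factors 2 without and 3 with an ordering cost. They allow dependence between periods, but their levels depend on the stock. Recent bounds for $(s,S)$ policies at several locations are in [7] and [8]. We know of no earlier bound of the present kind for a penalty which couples the commodities.

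We use the lattice arguments of Topkis [17] and the greedy allocations of Edmonds [5]. Sections 6 and 7 borrow marginal accounting and balancing from [12], the raising of dual variables from [13], and from [3] the idea of ordering when accumulated penalties reach the ordering cost. Our two extremal examples are modeled on the rent-or-buy problem [11].

## 2. STATEMENT OF THE PROBLEMS

There are $d$ commodities and $T$ periods. Stocks lie in $E=E_1\times\cdots\times E_d$, where each $E_i$ is a nonempty closed set of real numbers. Inequalities between vectors, the maximum $x\vee y$ and the minimum $x\wedge y$ are taken coordinatewise.

In period $t$ the initial stock $X_t$ is raised to a starting stock $Y_t\geqslant X_t$ in $E$. The demand vector $D_t\geqslant 0$ then occurs and leaves $X_{t+1}=\varphi_t(Y_t,D_t)\in E$. The $i$th coordinate of the Borel function $\varphi_t(y,D)$ depends only on $y_i$ and $D$, is nondecreasing in $y_i$, and does not exceed $y_i$. The usual cases are $(y-D)^+$ (lost sales) and $y-D$ (backlogging). The $D_t$ are independent, but the coordinates of each may be dependent in any way. We write $Q_tf(y)=\mathbf E f(\varphi_t(y,D_t))$.

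The commodities are partitioned into groups $G_1,\dots,G_m$. The loss in period $t$ is

$$H_t(Y_t)+P_t(Y_t)+\sum_{j=1}^m K_{tj}\,\mathbf 1\{Y_{ti}>X_{ti}\text{ for some }i\in G_j\},\tag{2.1}$$

where $K_{tj}\geqslant0$. When $m=1$ we write $K_t$. The carrying cost $H_t$ is nondecreasing and the expected penalty $P_t$ is nonincreasing. Both are finite, nonnegative and *submodular*, that is, they satisfy[^1]

$$f(x\wedge y)+f(x\vee y)\leqslant f(x)+f(y).\tag{2.2}$$

The principal example is

$$H_t(y)=c_t\cdot y,\qquad P_t(y)=A_t[1-F_t(y)]\qquad(y\geqslant0),\tag{2.3}$$

where $c_t,A_t\geqslant 0$ and $F_t(y)=\Pr\{D_t\leqslant y\}$. Here (2.2) holds because it holds for $1-\mathbf 1\{D\leqslant y\}$ with $D$ fixed. Every sum of functions of single commodities is also submodular.

A policy may use the whole past and may randomize. Let $V_t(x)$ be the infimum of the expected loss in periods $t,\dots,T$ when $X_t=x$. A set $\sigma\subset E$ is a *lower set* if $x\in\sigma$ and $x'\leqslant x$, $x'\in E$, imply $x'\in\sigma$. A *$(\sigma,S)$ policy* is given by lower sets $\sigma_t$ and levels $S_t\in E$. It takes $Y_t=X_t\vee S_t$ if $X_t\in\sigma_t$, and $Y_t=X_t$ otherwise.

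We consider five problems.

(a) For one period, one group and the loss (2.3), find the distributions for which a $(\sigma,S)$ policy is optimal whatever the costs.

(b) For one group, find the smallest factor within which a $(\sigma,S)$ policy can be guaranteed to approach $V_t(x)$ for all $t$ and $x$ at once.

(c) Find the corresponding factor for a prescribed initial stock when there is no ordering cost.

(d) For several groups, bound the loss due to prescribing the levels.

(e) Find good levels without enumerating the vectors of stocks.

Sections 3–7 treat these in turn. Section 8 shows that submodularity cannot be dropped.

## 3. PROBLEM (a)

In this section $T=m=1$, $E=[0,\infty)^d$, and the loss is given by (2.3). Let $C_d$ be the class of $F$ such that, for all positive $c_1,\dots,c_d,A,K$, some $(\sigma,S)$ policy is optimal for every initial stock. Theorem 3 of [4] states that $C_1$ consists of the distribution functions which are concave on $[0,\infty)$.[^2]

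**THEOREM 1.** *$F$ belongs to $C_d$ if and only if each marginal distribution function $F_i$ is concave on $[0,\infty)$ and, with probability one, at most one coordinate of the demand is positive.*

PROOF. *Necessity.* Let $d\geqslant 2$. Fix a commodity $i$ and two strictly positive vectors $z'\leqslant z$ of stocks of the others. With the $i$th coordinate written first, put $g(y)=F(y,z)$ and $h(y)=F(y,z')$. Take $A=1$ and $c_j>1/z'_j$ for $j\ne i$, and consider an optimal $(\sigma,S)$ policy.

If $\sigma$ is not empty it contains $0$, and optimality at $0$ gives $c\cdot S\leqslant1$. Hence $S_j<z_j'$ for $j\neq i$. On each of the lines $(\cdot,z)$ and $(\cdot,z')$ the policy therefore changes only commodity $i$, and it is an optimal $(s,S)$ policy for that commodity. Since $c_i$ and $K$ are arbitrary, the theorem of [4], applied after normalization, shows that $g$ and $h$ are concave.

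The increments of $h$ do not exceed those of $g$. Suppose $h'(y)<g'(y)$ at a point $y>0$ where both derivatives exist, and choose $c_i$ strictly between them. For small $K$ it is necessary to order at $(0,z)$. Thus $S_i$ maximizes $g(s)-c_is$, and $S_i>y$. Since $\sigma$ is a lower set, the policy also orders at $(0,z')$. Thus $S_i$ maximizes $h(s)-c_is$, and $S_i<y$. This contradiction shows that $g(\infty)-g(0)=h(\infty)-h(0)$.

Now let $z\to\infty$ and $z'\to0$. We find that $F_i$ is concave and that
$$\Pr\{D_i>0\}=\Pr\{D_i>0,\ D_j=0\text{ for all }j\ne i\}.$$

*Sufficiency.* Under the stated conditions $1-F(y)=\sum_i[1-F_i(y_i)]$. The loss apart from $K$ is then $G(y)=\sum_i g_i(y_i)$, where each $g_i$ is convex and has a minimizer $S_i$. The minimum of $G$ over $y\geqslant x$ is attained at $x\vee S$. The saving $G(x)-G(x\vee S)$ is nonincreasing in $x$, so the set where it exceeds $K$ is a lower set. This completes the proof.

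## 4. PROBLEM (b)

We need three elementary facts about submodular functions.

(i) *If $f$ is nonnegative, monotone and submodular and $Q_tf$ is finite, then $Q_tf$ has the same properties.* Indeed, $\varphi_t(\cdot,D)$ commutes with $\vee$ and $\wedge$.

(ii) *If $J\geqslant0$ is submodular, so are $\inf_{z\leqslant x}J(z)$ and $\inf_{y\geqslant x}J(y)$.* For the first, apply (2.2) to $z\leqslant x$ and $z'\leqslant x'$, noting that $z\wedge z'\leqslant x\wedge x'$ and $z\vee z'\leqslant x\vee x'$. The second is symmetric.

(iii) *If $r$ is nonincreasing and submodular, so is $f=\min(K,r)$.* If $r(x),r(y)\leqslant K$, inequality (2.2) for $f$ follows from that for $r$. If, say, $r(x)>K$, then $f(x\wedge y)=f(x)$ and $f(x\vee y)\leqslant f(y)$.

With an ordering cost the functions $V_t$ need not be submodular. We replace them by minorants which are.

**THEOREM 2.** *Let $m=1$, with arbitrary $K_t\geqslant0$. For every $\varepsilon>0$ there is a $(\sigma,S)$ policy whose expected loss $W_t(x)$ satisfies*

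$$W_t(x)\leqslant V_t(x)+\inf_zV_t(z)+\varepsilon\leqslant 2V_t(x)+\varepsilon\qquad\text{for all }t,\,x.\tag{4.1}$$

*For no $d$ can the factor 2 be lowered, even for the loss (2.3) with lost sales and bounded stocks.*

PROOF. *Construction.* Put $v_{T+1}=0$, and for $t=T,\dots,1$ define

$$J_t=H_t+P_t+Q_tv_{t+1},\qquad b_t=\inf J_t,$$

$$r_t(x)=\inf_{z\leqslant x}J_t(z)-b_t,\qquad w_t(x)=\inf_{y\geqslant x}J_t(y)-b_t,$$

$$v_t=\min(K_t,r_t)+w_t.\tag{4.2}$$

All these functions are nonnegative, $r_t$ is nonincreasing, and $w_t$ is nondecreasing. They are finite, because $Q_tv_{t+1}\leqslant K_{t+1}+w_{t+1}$ for $t<T$. By (i)–(iii) and induction they are submodular. Let $\eta=\varepsilon/(2T)$, choose $S_t$ with $J_t(S_t)\leqslant b_t+\eta$, and take the lower set

$$\sigma_t=\{x\mid r_t(x)>K_t\}.$$

We omit the index $t$ for the moment and prove

$$b+r+w\ \leqslant\ J\ \leqslant\ 2b+r+w.\tag{4.3}$$

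For any $x$ and $y$,
$$2b+r(x)+w(x)\leqslant J(x\wedge y)+J(x\vee y)\leqslant J(x)+J(y).$$
The infimum over $y$ gives the left inequality. For the right one, (4.2) for the following period shows that $J=f+h$, where $f\geqslant0$ is nonincreasing and $h\geqslant0$ is nondecreasing. If $z\leqslant x\leqslant y$, then $f(x)\leqslant J(z)$ and $h(x)\leqslant J(y)$. Hence $f\leqslant b+r$ and $h\leqslant b+w$.

Submodularity also gives

$$J(y\vee S)\leqslant J(y)+J(S)-J(y\wedge S)\leqslant J(y)+\eta.\tag{4.4}$$

Consequently $w(x\vee S)\leqslant w(x)+\eta$. Since also $r(x\vee S)\leqslant\eta$, we obtain from (4.3)

$$J(x\vee S)\leqslant2b+w(x)+2\eta.\tag{4.5}$$

*The bound.* Put $B_t=b_t+\cdots+b_T$. By (4.3), $J_t(x)\geqslant b_t+v_t(x)$. For $y\geqslant x$ we have
$$K_t+J_t(y)\geqslant K_t+b_t+w_t(x)\geqslant b_t+v_t(x).$$
These two inequalities cover every possible decision. Taking expectations along any policy and summing over the periods, we get

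$$V_t(x)\geqslant B_t+v_t(x).\tag{4.6}$$

Now consider our policy. If $x\notin\sigma_t$, then (4.3) gives $J_t(x)\leqslant2b_t+v_t(x)$. If $x\in\sigma_t$, then (4.5) gives $K_t+J_t(x\vee S_t)\leqslant2b_t+v_t(x)+2\eta$. The same summation yields

$$W_t(x)\leqslant2B_t+v_t(x)+\varepsilon.$$

Since (4.6) implies $B_t\leqslant\inf_zV_t(z)$, this proves (4.1).

*Sharpness.* It suffices to take $d=1$, for we may adjoin commodities which are never demanded and have $E_i=\{0\}$. Let $n\geqslant3$, $\delta=n^{-2}$, $T=n+1$, $E=[0,1]$ and $K_t=0$, with lost sales. The demand is $1$ with probability $\delta$, and is $\delta$ otherwise. For $t\leqslant n$ put $c_t=0$ and $A_t=n$. Put $c_{n+1}=1$ and $A_{n+1}=0$.

In each of the first $n$ periods a starting stock below 1 incurs an expected penalty of at least $1/n$, with equality if it is at least $\delta$. Keeping the stock full through period $n$ shows that $V_1\leqslant1$. Ordering only $\delta$ in each of these periods shows that $V_t(0)\leqslant\theta_t=(n-t+1)/n$.

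Given a $(\sigma,S)$ policy, let $\tau$ be the last $t\leqslant n$ for which $S_t=1$ and $\sigma_t$ is not empty. Started from stock $0$ in period $\tau$, the policy fills the stock and then does not fill it again up to period $n$. The expected final stock is at least $(1-n\delta)^2$. Hence

$$W_\tau(0)\geqslant\frac{n-\tau}n+1-\frac2n\geqslant\Big(2-\frac3n\Big)\theta_\tau.$$

If there is no such $\tau$, the same count gives $W_1(1-\delta)\geqslant2-3/n$. Taking $n$ large and then $\varepsilon$ small excludes every factor below 2. This completes the proof.

*Remark:* If the infima $b_t$ are attained, as when $E$ is finite, we may take $\varepsilon=0$.

## 5. PROBLEM (c)

**THEOREM 3.** *Let all ordering costs vanish, and fix the initial stock $x$. The infimum $W$ of the expected losses of $(\sigma,S)$ policies satisfies*

$$W\leqslant\frac e{e-1}\,V_1(x).$$

*For no $d$ can the factor be lowered, even for the loss (2.3) with lost sales, bounded stocks and $x=0$.*

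PROOF. *The bound.* For $0\leqslant\lambda\leqslant1$ carry out the construction of Section 4 with $\lambda H_t$ in place of $H_t$, and write $U_t^\lambda$ for the resulting $B_t+v_t$. Since $K_t=0$,

$$U_t^\lambda(z)=\inf_{y\geqslant z}G^\lambda_t(y),\qquad G_t^\lambda=\lambda H_t+P_t+Q_tU^\lambda_{t+1},\qquad U^\lambda_{T+1}=0.$$

Put $u(\lambda)=U_1^\lambda(x)$. Then $u(0)\geqslant0$, and $u(1)\leqslant V_1(x)$ by (4.6).

Fix $0\leqslant\mu<\lambda\leqslant 1$. Use the levels $S_t$ belonging to $\lambda$, with $\sigma_t=E$. The total penalty of this policy is at most
$$\sum_tP_t(S_t)\leqslant B_1+T\eta\leqslant u(\lambda)+T\eta.$$
Its expected carrying cost from period $t$ on is $C_t(z)=(H_t+Q_tC_{t+1})(z\vee S_t)$, a nondecreasing function. We claim that

$$U_t^\lambda\geqslant U_t^\mu+(\lambda-\mu)C_t-(T-t+1)\eta.$$

Assume this for $t+1$. For $y\geqslant z$, (4.4) gives

$$G_t^\lambda(y)\geqslant G_t^\lambda(y\vee S_t)-\eta\geqslant G_t^\mu(y\vee S_t)+(\lambda-\mu)C_t(y)-(T-t+1)\eta.$$

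Here $G_t^\mu(y\vee S_t)\geqslant U_t^\mu(z)$ and $C_t(y)\geqslant C_t(z)$, so the claim follows. Letting $\eta\to0$, we find

$$W\leqslant u(\lambda)+\frac{u(\lambda)-u(\mu)}{\lambda-\mu}.$$

For $\lambda=k/n$ and $\mu=(k-1)/n$ this reads $W-u(\lambda)\leqslant\frac n{n+1}[W-u(\mu)]$. Therefore $W-u(1)\leqslant(\frac n{n+1})^nW$, and the bound follows as $n\to\infty$.

*Sharpness.* Change the example of Section 4 in two respects. The demand is now $1$ with probability $1/n$, and $\delta$ with probability $q=1-1/n$. The penalties are $A_1=n$ and $A_t=q^{n-t}$ for $2\leqslant t\leqslant n$.

Consider the policy which, during the first $n$ periods, keeps the stock full until a demand of size 1 occurs and afterwards orders only $\delta$ each period. It shows that

$$V_1(0)\leqslant\sum_{t=2}^n\frac{q^{n-t}}n(1-q^{t-1})+q^n=1-q^{n-1},$$

and the right side tends to $1-1/e$.

Now take any $(\sigma,S)$ policy. If $Y_1<1$, it loses at least 1. Otherwise let $\tau$ be the last $t\leqslant n$ such that $Y_t\geqslant1-1/n$ with probability one.

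Suppose $\tau<t\leqslant n$ and $Y_t=1$. Then a demand of size 1 has occurred since the stock was last full. If not, a stock in $[1-1/n,1)$ would be raised to 1 in period $t$. So would every smaller stock, contrary to the choice of $\tau$. The expected number of such periods $t$ is therefore at most 1, and the expected penalty is at least

$$\sum_{t=\tau+1}^n\frac{q^{n-t}}n-\frac1n=1-q^{n-\tau}-\frac1n.$$

The expected final stock is at least $q^{n-\tau+1}(1-2/n)$. The total loss is thus at least $1-4/n$, and the proof is complete.

## 6. PROBLEM (d)

In this section and the next $m$ is arbitrary, and we assume

$$K_{1j}\geqslant K_{2j}\geqslant\cdots\geqslant K_{Tj}\qquad(j=1,\dots,m).\tag{6.1}$$

This includes constant ordering costs, with or without discounting.

It will not do to give each group its own lower set, or each commodity its own $(s,S)$ policy. Take one period, $d$ groups of one commodity with ordering costs 1, and (2.3) with $c=0$, $A=\sqrt d$ and demand $(1,\dots,1)$. Let $x^i$ have $0$ in place $i$ and $1$ elsewhere. Then $V_1(x^i)\leqslant1$ and $V_1(0)\leqslant\sqrt d$. A policy of the kind described either loses at least $\sqrt d$ at some $x^i$, or orders every commodity at $0$ and loses at least $d$ there.

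We therefore keep the prescribed levels $S_1,\dots,S_T\in E$ and change the rule for the times of ordering.

*The accounting policy.* Each group has an account $R_j$, initially zero. In period $u$, for a set $\Gamma$ of groups, let $S_u^\Gamma$ agree with $X_u\wedge S_u$ on the commodities of those groups and with $S_u$ elsewhere. Put

$$\psi_u(\Gamma)=P_u(S_u^\Gamma)-P_u(S_u).$$

This is a nondecreasing submodular set function which vanishes on the empty set. Starting from zero, raise the numbers $\delta_{u1},\dots,\delta_{um}$ in succession, each as far as is allowed by

$$\sum_{j\in\Gamma}\delta_{uj}\leqslant\psi_u(\Gamma)\quad\text{for all }\Gamma,\qquad\delta_{uj}\leqslant(K_{uj}-R_j)^+.\tag{6.2}$$

Add $\delta_{uj}$ to $R_j$. Every group with $R_j\geqslant K_{uj}$ is then *replenished*: its commodities are raised to $X_{ui}\vee S_{ui}$, and its account is reset to zero.

**THEOREM 4.** *Assume (6.1), and let an initial stock and any policy be given. Let $S_{ti}\in E_i$ be a $4/5$-quantile of the starting stock $Y_{ti}$ under that policy. Then the accounting policy with these levels has at most five times the expected loss of the given policy.*

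The proof rests on a division of the loss among periods and commodities in which no share depends on earlier demands. We introduce a period $0$ without demand or loss, and put $Y_0=S_0=X_1$. A pair $k=(t,i)$ with $0\leqslant t\leqslant T$ is called a *cell* of *date* $t$. Cells are ordered by decreasing date, and within a date by increasing $i$.

**LEMMA.** *Assume (6.1), and fix the initial stock and the levels. There are nonnegative random variables $\alpha_k,\gamma_k$ with the following properties.*

(A) *For a cell $k$ of date $t\geqslant 1$, they depend only on $D_t,\dots,D_T$ and on the levels of $k$ and of the cells preceding it.*

(B) *For every sequence of demands, every policy loses at least*
$$\sum_k\big(\alpha_k\mathbf 1\{Y_k\leqslant S_k\}+\gamma_k\mathbf 1\{Y_k\geqslant S_k\}\big).$$

(C) *For every sequence of demands, the accounting policy loses at most $\sum_k(4\alpha_k+\gamma_k)$. If $m=1$, it loses at most $\sum_k(2\alpha_k+\gamma_k)$.*

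PROOF. *Construction.* Fix the demands. For $k=(t,i)$ and $u\geqslant\max(t,1)$, let $L_u(k)$ be the stock of commodity $i$ in period $u$ if it starts period $t$ at $S_{ti}$ and is not ordered afterwards. For a nonempty set $I$ of cells of date at most $u$, define

$$p_u(I)=\inf\{P_u(y)\mid y_i\leqslant L_u(t,i)\text{ for all }(t,i)\in I\},$$

$$h_u(I)=\inf\{H_u(y)\mid y_i\geqslant L_u(t,i)\text{ for all }(t,i)\in I\}.$$

Put $p_u(\emptyset)=h_u(\emptyset)=0$. Both set functions are nondecreasing and submodular. For $p_u$, if $y$ is admissible for $I$ and $y'$ for $I'$, then $y\wedge y'$ is admissible for $I\cup I'$ and $y\vee y'$ for $I\cap I'$. For $h_u$, interchange $\wedge$ and $\vee$.

Adjoin the cells of date at most $u$ one at a time, in order, and let $\gamma(k,u)$ be the increment of $h_u$ due to $k$. By submodularity,

$$\sum_{k\in I}\gamma(k,u)\leqslant h_u(I),\tag{6.3}$$

with equality when $I$ contains all these cells. Put $\gamma_k=\sum_u\gamma(k,u)$.

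Next define numbers $z(k,u)$, initially zero. Treat the cells in order. For $k=(t,i)$, raise $z(k,u)$ for $u=\max(t,1),\dots,T$ in succession, each as far as is allowed by

$$\sum_{k'\in I}z(k',u)\leqslant p_u(I),\tag{6.4}$$

$$\sum_{i'\in G_j}\ \sum_{t'<v\leqslant u'}z((t',i'),u')\leqslant K_{vj}\qquad\text{for all }v,j.\tag{6.5}$$

In (6.4), $I$ ranges over the sets of cells of date at most $u$ which have been reached so far. Reaching a new cell violates no constraint, because $p_u$ is nondecreasing. Put $\alpha_k=\sum_uz(k,u)$. Property (A) is clear from the construction.

Call a set *tight* if equality holds for it in (6.4), or in the first inequality of (6.2). By submodularity, a union of tight sets for the same set function is tight.

*Proof of* (B). If $Y_{ti}\geqslant S_{ti}$, then $Y_{ui}\geqslant L_u(t,i)$ for $u\geqslant t$. Hence, by (6.3), the carrying cost is at least $\sum_k\gamma_k\mathbf 1\{Y_k\geqslant S_k\}$.

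Now consider the pairs $(k,u)$ with $k=(t,i)$ and $Y_{ti}\leqslant S_{ti}$. If the group of $i$ is not ordered in any period of $(t,u]$, then $Y_{ui}\leqslant L_u(k)$. For each $u$, by (6.4), the sum of $z(k,u)$ over such pairs is at most $P_u(Y_u)$. Each remaining pair occurs in (6.5) for some $v,j$ at which the policy pays $K_{vj}$. This proves (B).

*Proof of* (C). Under the accounting policy, $Y_{ui}\leqslant\max_{t\leqslant u}L_u(t,i)$. By the case of equality in (6.3), its carrying cost is at most $\sum\gamma_k$. We bound its other losses by comparison with a schedule constructed in hindsight.

For each group $j$ put $v_0=0$. Given $v_l$, let $v_{l+1}$ be the smallest $v$ such that constraint (6.5) for $v,j$ stopped the raising of some $z((t,i),u)$ with $i\in G_j$ and $v_l\leqslant t<v\leqslant u$. If there is no such $v$, the sequence ends. Call $v_1,v_2,\dots$ the *scheduled dates* of the group. Let $K^*$ be the sum of $K_{vj}$ over all groups and their scheduled dates. Call a pair $((t,i),u)$ *cut* if the group of $i$ has a scheduled date in $(t,u]$.

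When the stoppage defining $v_{l+1}$ occurred, no cell of date less than $v_l$ had been reached. Therefore $K_{v_{l+1},j}$ is at most the sum of $z((t,i),u)$ over $i\in G_j$ and $v_l\leqslant t<v_{l+1}\leqslant u$. These sets of pairs are disjoint, so

$$K^*\leqslant\sum_{\text{cut}}z(k,u).\tag{6.6}$$

Let $I_u$ be the set of cells $k$ of date at most $u$ for which $(k,u)$ is not cut. It contains all cells of date $u$. Put
$$Z_{ui}=\min\{L_u(t,i)\mid(t,i)\in I_u\}.$$
Then $Z_u\leqslant S_u$ and $p_u(I_u)=P_u(Z_u)$.

For $k\in I_u$, the raising of $z(k,u)$ was not stopped by (6.5), by the minimality in the definition of the scheduled dates. Thus $k$ belongs to a tight set for $p_u$ consisting of $k$ and cells preceding it. The union $I_u'$ of these sets is tight and contains $I_u$. Hence

$$P_u(Z_u)\leqslant p_u(I_u')=\sum_{k\in I_u'}z(k,u).\tag{6.7}$$

Put $\rho=K^*+\sum_uP_u(Z_u)$. By (6.6) and (6.7), $\rho\leqslant2\sum\alpha_k$. If $m=1$, every cell of date at most $u$ which precedes a cell of $I_u$ is itself in $I_u$. Then $I_u'=I_u$, so (6.6) and (6.7) use different pairs, and $\rho\leqslant\sum\alpha_k$.

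It remains to show that the penalties and ordering costs of the accounting policy total at most $2\rho$. Let $\Delta=\sum_{u,j}\delta_{uj}$. The ordering costs are at most $\Delta$, since each is covered by an account which is then emptied. A group not replenished in period $u$ belongs to a tight set for $\psi_u$. If $\Gamma$ is the union of these sets, then $Y_u\geqslant S_u^\Gamma$, and so
$$P_u(Y_u)\leqslant P_u(S_u)+\psi_u(\Gamma)\leqslant P_u(S_u)+\sum_j\delta_{uj}.$$
The total in question is therefore at most

$$\sum_uP_u(S_u)+2\Delta.\tag{6.8}$$

To estimate $\Delta$, let $o=o(u,j)$ be the last period before $u$ in which group $j$ was replenished, or $0$ if there is none. Let $\Gamma_u$ consist of the groups having no scheduled date in $(o,u]$. For a commodity $i$ of such a group, $(o,i)\in I_u$, and hence $Z_{ui}\leqslant L_u(o,i)\leqslant X_{ui}$. Thus $Z_u\leqslant S_u^{\Gamma_u}$, and

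$$\sum_{j\in\Gamma_u}\delta_{uj}\leqslant\psi_u(\Gamma_u)\leqslant P_u(Z_u)-P_u(S_u).$$

Collect the remaining $\delta_{uj}$ according to $j$ and $o$. Those of one collection are deposited between two resettings of the account, at or after the first scheduled date $v>o$. If the last positive deposit among them is made in period $u$, their sum is at most $K_{uj}\leqslant K_{vj}$, by (6.2) and (6.1). Different collections of one group correspond to different $v$. Consequently
$$\Delta\leqslant K^*+\sum_u[P_u(Z_u)-P_u(S_u)]=\rho-\sum_uP_u(S_u).$$
Thus (6.8) is at most $2\rho$, and the lemma is proved.

PROOF OF THEOREM 4. By (A), the starting stock $Y_k$ of the given policy is independent of $(\alpha_k,\gamma_k)$. Also $\Pr\{Y_k\leqslant S_k\}\geqslant4/5$ and $\Pr\{Y_k\geqslant S_k\}\geqslant1/5$; for date $0$ both probabilities are 1. By (B), the expected loss of the given policy is at least $\frac15\sum_k\mathbf E(4\alpha_k+\gamma_k)$. Now apply (C).

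## 7. PROBLEM (e): THE DISCRETE CASE

The levels of Theorem 4 are read off from a policy which is already known to be good. Property (A) allows us to dispense with it.

Let $E=\{0,1,\dots,N\}^d$, and let $M$ bound all $H_t$, $P_t$ and $K_{tj}$. We count as one step an arithmetic operation or comparison, an evaluation of $H_t$, $P_t$ or $\varphi_t$, or the drawing of a sample demand or of a uniform random number.

**THEOREM 5.** *Assume (6.1), and let $0<\varepsilon\leqslant M$. A randomized procedure, in a number of steps polynomial in $d$, $T$, $N$ and $M/\varepsilon$, produces levels for which the accounting policy has expected loss at most $5V_1(x)+\varepsilon$ for every initial stock $x$. If $m=1$, the bound is $3V_1(x)+\varepsilon$. The expectation includes the randomization of the procedure. Each decision of the policy also takes polynomially many steps.*

PROOF. Put $\eta=\varepsilon/(10dT)$. We choose distributions for independent random levels $S_k$, taking the cells of positive date in order. Suppose this has been done for the cells preceding $k$. By (A), the quantity

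$$f(n)=\mathbf E(\alpha_k-\gamma_k)\quad\text{when }S_k=n$$

is then determined for $n=0,\dots,N$, and it does not involve $x$. Let $\hat f(n)$ be an estimate from a fresh sample.

If $\hat f(0)\leqslant0$, take $S_k=0$. Otherwise, if $\hat f(N)\geqslant0$, take $S_k=N$. Otherwise find $n$ with $\hat f(n)>0\geqslant\hat f(n+1)$, and distribute $S_k$ on $\{n,n+1\}$ so that $\hat f(S_k)$ has mean zero. When all the distributions have been chosen, draw the levels from them.

Condition on the samples, and suppose that all estimates are correct to within $\eta$. Then for every $y\in\{0,\dots,N\}$,

$$\mathbf E\big(\alpha_k\mathbf 1\{y\leqslant S_k\}+\gamma_k\mathbf 1\{y\geqslant S_k\}\big)\geqslant\max(\mathbf E\alpha_k,\mathbf E\gamma_k)-\eta.\tag{7.1}$$

Indeed, in the first case $y\geqslant S_k$ surely and $\mathbf E\alpha_k\leqslant\mathbf E\gamma_k+\eta$. The second case is symmetric. In the third, the two means differ by at most $\eta$, and one of the two indicators is identically 1.

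Let any policy be run without knowledge of the levels. Its $Y_k$ is independent of $(S_k,\alpha_k,\gamma_k)$, and for date $0$ both indicators are 1. Thus (B) and (7.1) give

$$V_1(x)\geqslant\sum_k\max(\mathbf E\alpha_k,\mathbf E\gamma_k)-dT\eta.$$

By (C), the accounting policy has expected loss at most $5V_1(x)+\varepsilon/2$, or $3V_1(x)+\varepsilon/2$ if $m=1$.

There are $dT(N+1)$ estimates, each of the mean of a variable bounded in absolute value by $TM$. By Hoeffding's inequality, samples of polynomial size make the probability that any error exceeds $\eta$ smaller than $\varepsilon/[2(d+2)TM]$. No policy loses more than $(d+2)TM$, so this event contributes at most $\varepsilon/2$.

Finally, the largest increase of one variable allowed by (6.4), or by the first inequality of (6.2), is the least slack over the sets containing its index. This is the minimum of a submodular set function on at most $d(T+1)$ elements. Such a minimum can be found with a number of evaluations and operations polynomial in the number of elements [16]. The infima defining $p_u$ and $h_u$ are attained at the largest and smallest admissible vectors respectively, so each requires one evaluation of $P_u$ or $H_u$. This completes the proof.

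## 8. THE NEED FOR SUBMODULARITY

If the penalty is merely nonincreasing, no factor independent of $d$ is possible in Theorems 2 and 3. The following example shows this with commodities which can replace one another.

Let $d=2^n$, and label the commodities by the words of $n$ binary digits. Take $E=[0,1]^d$, $T=n+1$, lost sales, no ordering cost and initial stock $0$. Fix $0<\delta<1/n$. In period $t\leqslant n$ a fair coin is tossed. The demand is $1$ for the commodities whose $t$th digit agrees with the toss, and $\delta$ for the others. Let $P_t(y)=2^n(n+1)$ if fewer than $2^{n+1-t}$ coordinates of $y$ equal 1, and $P_t(y)=0$ otherwise. The only carrying cost is $H_{n+1}(y)=\sum_iy_i$.

If we keep full exactly those commodities which have not yet met a demand of size 1, we pay no penalty and lose 1.

A $(\sigma,S)$ policy which pays a penalty for some sequence of tosses has expected loss at least $n+1$. One which never does must order in every period, and must have $S_{ti}=1$ for at least $2^{n+1-t}$ commodities. Let $n+1-k_i$ be the last period with $S_{ti}=1$. Then $0\leqslant k_i\leqslant n$, and at least $2^k$ commodities have $k_i\leqslant k$. With probability $2^{-k_i}$, commodity $i$ meets no demand of size 1 from that period on. The expected loss is therefore at least

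$$(1-n\delta)\sum_i2^{-k_i}\geqslant(1-n\delta)\Big(1+\sum_{k=1}^n2^{k-1}2^{-k}\Big)=(1-n\delta)\Big(1+\tfrac12\log_2d\Big).$$

Three questions are left open. For one group with positive ordering costs and a prescribed initial stock, our results place the exact factor between $e/(e-1)$ and 2. We do not claim that the factors in Theorems 4 and 5 are best possible. Nor do our results cover the case in which a common ordering cost is charged in addition to those of the groups.

## REFERENCES

[1] ANEJA, Y., AND H. NOORI, "The Optimality of (s, S) Policies for a Stochastic Inventory Problem with Proportional and Lump-Sum Penalty Cost," *Management Science*, Vol. 33, 1987, pp. 750–755.

[2] ÇETINKAYA, S., AND M. PARLAR, "Note: Optimality Conditions for an (s, S) Policy with Proportional and Lump-Sum Penalty Costs," *Management Science*, Vol. 48, 2002, pp. 1635–1639.

[3] DOOLY, D. R., S. A. GOLDMAN, AND S. D. SCOTT, "On-Line Analysis of the TCP Acknowledgment Delay Problem," *Journal of the ACM*, Vol. 48, 2001, pp. 243–273.

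[4] DVORETZKY, A., J. KIEFER, AND J. WOLFOWITZ, "On the Optimal Character of the (s, S) Policy in Inventory Theory," *Econometrica*, Vol. 21, 1953, pp. 586–596.

[5] EDMONDS, J., "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.

[6] FEINBERG, E. A., AND Y. LIANG, "Stochastic Setup-Cost Inventory Model with Backorders and Quasiconvex Cost Functions," arXiv:1705.06814, 2017.

[7] HU, M., "A 5/2 Guarantee for Echelon Stock (s, S) Policies in One-Warehouse Multi-Retailer Systems," arXiv:2611.22468, 2026.

[8] JOHN, Y., V. SHAH, J. A. PREISS, M. ALIZADEH, AND J. R. MARDEN, "The Price of Simplicity: Analyzing Decoupled Policies for Multi-Location Inventory Control," arXiv:2503.22639, 2025.

[9] JOHNSON, E. L., "Optimality and Computation of (σ, S) Policies in the Multi-Item Infinite Horizon Inventory Problem," *Management Science*, Vol. 13, 1967, pp. 475–491.

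[10] KALIN, D., "On the Optimality of (σ, S) Policies," *Mathematics of Operations Research*, Vol. 5, 1980, pp. 293–307.

[11] KARLIN, A. R., M. S. MANASSE, L. A. MCGEOCH, AND S. OWICKI, "Competitive Randomized Algorithms for Nonuniform Problems," *Algorithmica*, Vol. 11, 1994, pp. 542–571.

[12] LEVI, R., M. PÁL, R. O. ROUNDY, AND D. B. SHMOYS, "Approximation Algorithms for Stochastic Inventory Control Models," *Mathematics of Operations Research*, Vol. 32, 2007, pp. 284–302.

[13] LEVI, R., R. O. ROUNDY, AND D. B. SHMOYS, "Primal-Dual Algorithms for Deterministic Inventory Problems," *Mathematics of Operations Research*, Vol. 31, 2006, pp. 267–284.

[14] LEVI, R., AND C. SHI, "Approximation Algorithms for the Stochastic Lot-Sizing Problem with Order Lead Times," *Operations Research*, Vol. 61, 2013, pp. 593–602.

[15] SCARF, H., "The Optimality of (S, s) Policies in the Dynamic Inventory Problem," in *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960, pp. 196–202.

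[16] SCHRIJVER, A., "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time," *Journal of Combinatorial Theory, Series B*, Vol. 80, 2000, pp. 346–355.

[17] TOPKIS, D. M., "Minimizing a Submodular Function on a Lattice," *Operations Research*, Vol. 26, 1978, pp. 305–321.

[18] VEINOTT, A. F., JR., "On the Optimality of (s, S) Inventory Policies: New Conditions and a New Proof," *SIAM Journal on Applied Mathematics*, Vol. 14, 1966, pp. 1067–1083.

[^1]: A finite monotone submodular function is a Borel function. On any box its increments in one coordinate are dominated by those along one edge of the box, so it is a Lipschitz function of $d$ monotone functions of single coordinates.

[^2]: In [4] no order is placed when the stock equals $s$. This makes no difference: by right continuity of $F$, if it is optimal not to order just above $s$, it is optimal not to order at $s$.
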